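# The Exact Cost of Offline RL with Only Realizability via Augmented Lagrangian

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) with value function approximation is usually analyzed under Bellman completeness. If one assumes only that a class $\mathcal F$ contains $Q^\star$ and that the data have concentrability $C$, the number $S$ of state-action pairs must enter the sample complexity. How it enters has remained open: the known lower bound is of order $S^{1/3}$, and the known upper bound is linear in $S$. We determine the answer. Let $L=\log_2|\mathcal F|$. For a fixed discount factor, the number of samples needed to find an $\epsilon$-optimal policy is, up to constants,
$$
\frac{CL}{\epsilon^2}+\min\Big\{\Big(\frac C\epsilon\Big)^{4/3}S^{2/3}L^{1/3},\ \frac C\epsilon\,S^{3/4}L^{1/4}\Big\}.
$$
The exponent of $S$ is therefore $2/3$, and $S$ is absent from the $1/\epsilon^2$ term. When the data distribution is known, the exponent is $1/2$. Our algorithm is an augmented Lagrangian. Its multipliers are nearly valid occupancies, and its quadratic term is estimated from repeated state-action pairs.

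## 1 Introduction

Offline RL seeks a good policy from a fixed dataset of transitions. In large problems, the learner is given a class $\mathcal F$ of candidate value functions and hopes to pay for $\log|\mathcal F|$ instead of the number of states. This is possible when the data cover all policies and $\mathcal F$ is closed under Bellman updates (Munos and Szepesvári, 2008; Chen and Jiang, 2019).

Closure is a demanding condition. For example, it has no reason to hold when $\mathcal F$ consists of the outputs of several training runs and the task is to select one. Chen and Jiang (2019) conjectured that it cannot be replaced by realizability, $Q^\star\in\mathcal F$. Foster et al. (2022) proved the conjecture by showing that $\Omega(S^{1/3})$ samples are needed even with two candidates. To our knowledge, no method under these assumptions improves on the linear dependence on $S$ of tabular algorithms, which ignore $\mathcal F$. This leaves open both the size of the barrier and whether realizability allows any sublinear guarantee.

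We settle these questions using an idea of Rashidinejad et al. (2022). They showed that a sample-based Lagrangian for RL becomes statistically optimal once it is augmented by a quadratic penalty that vanishes at the solution, and that the learned occupancy then needs to be only nearly valid. Their setting has realizable importance weights and auxiliary classes for estimating the penalty. Here neither is available, so we build both the weights and the penalty from the data.

### 1.1 Contributions and results

Define
$$
r_N:=\sqrt{\frac{CL}{N}}+\frac{C\sqrt S\,\big(L\min\{N,S\}\big)^{1/4}}{N}.
\tag{1}
$$

**Upper bound.** We apply the augmented Lagrangian method (ALM) to the Bellman equation. Both the multipliers and the penalty have errors that grow with $S$, but those errors affect the policy only through their product.

**Theorem (informal).** *Under realizability and concentrability, Algorithm 1 has suboptimality $O(r_N)$.*

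The formal statement is Theorem 1. The first term of (1) has the same dependence on $C$, $L$ and $N$ as the guarantees under completeness.

**Lower bound.** We hide which states are reachable behind random matchings, and we hide informative repeated samples among uninformative ones.

**Theorem (informal).** *Every algorithm has worst-case expected suboptimality $\Omega(\min\{1,r_N\})$, even if $\mathcal F$ contains $Q^\pi$ for every policy $\pi$.*

The formal statement is Theorem 2. The two bounds match in $S$, $L$, $C$ and $N$, with no logarithmic gap. Solving $r_N=\epsilon$ gives the formula in the abstract.

**Known data distribution.** The construction of Foster et al. (2022) uses a fixed data distribution, so their bound also applies when the learner knows it. We settle the exponent in that model too (Proposition 1).

**Theorem (informal).** *If the data distribution is known, the sample complexity at constant accuracy and concentrability is $\Theta(\sqrt{SL})$.*

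## 2 Background

**Markov decision process.** We consider a finite MDP with transitions $P$, rewards in $[0,1]$, initial distribution $\rho$ and discount factor $\gamma$. The set $\mathcal X=\mathcal S\times\mathcal A$ has at most $S$ elements. Let $d_t^\pi$ be the law of $(s_t,a_t)$ under policy $\pi$. Set $d^\pi=(1-\gamma)\sum_t\gamma^td_t^\pi$ and $J(\pi)=(1-\gamma)\mathbb E_\rho[V^\pi]\in[0,1]$.

**Offline reinforcement learning.** The data are i.i.d. tuples $(x_i,r_i,s_i')$ with $x_i\sim\mu$. The learner knows $\mathcal X$, $\gamma$, $\rho$, $C$ and a class $\mathcal F\subseteq[0,1/(1-\gamma)]^{\mathcal X}$ with $|\mathcal F|\le2^L$, where $1\le L\le S$ is an integer. It does not know the transitions, the rewards or $\mu$.

**Definition 1 (Realizability and concentrability).** *An instance is admissible if $Q^\star\in\mathcal F$ and $d_t^\pi(x)\le C\mu(x)$ for all $x$, all $t$ and all possibly nonstationary $\pi$.*

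**Marginalized importance sampling.** Let $\pi_f$ be greedy for $f$, let $V_f(s)=\max_af(s,a)$, and let $\Pi=\{\pi_f:f\in\mathcal F\}$. We take $\pi^\star=\pi_{Q^\star}\in\Pi$. Define
$$
y_i^f=(1-\gamma)\big(f(x_i)-r_i-\gamma V_f(s_i')\big)\in[-1,1],
\qquad
\Delta_f(x)=\mathbb E[y_i^f\mid x_i=x],
$$
so that $\Delta_{Q^\star}=0$. The flow equations for $d^\pi$ give
$$
\frac{\mathbb E_{d^\pi}[\Delta_f]}{1-\gamma}=\mathbb E_{d^\pi}[f(s,a)-V_f(s)]+(1-\gamma)\mathbb E_\rho[V_f]-J(\pi).
$$
The first term on the right is nonpositive, and it vanishes for $\pi=\pi_f$. Hence, as in Xie and Jiang (2020),
$$
J(\pi^\star)-J(\pi_f)\le\frac2{1-\gamma}\max_{\pi\in\Pi}\big|\mathbb E_\mu[w^\pi\Delta_f]\big|,
\qquad w^\pi:=d^\pi/\mu.
\tag{2}
$$
With the convention $0/0=0$, we have $0\le w^\pi\le C$ and $\mathbb E_\mu[(w^\pi)^2]\le C$.

**Notation.** The symbols $\lesssim$ and $\asymp$ hide absolute constants. We write $\|g\|_\mu^2=\mathbb E_\mu[g^2]$. For nonnegative vectors, $h^2(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$ is the squared Hellinger distance. Total variation distance is denoted by $\mathrm{TV}$.

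## 3 Offline RL with augmented Lagrangian

For convenience, the algorithm uses two independent datasets $\mathcal D_1$ and $\mathcal D_2$ of size $N$ each. This affects only constants.

### 3.1 Nearly valid occupancies as multipliers

Inequality (2) identifies $w^\pi$ as the right multiplier for the constraint $\Delta_f=0$. We search for it over all of $[0,C]^{\mathcal X}$. Let $\hat\mu$ be the empirical law of $x_i$ in $\mathcal D_1$, and define
$$
\hat I_w(s)=\frac1N\sum_{i\in\mathcal D_1}w(x_i)\mathbb 1\{s_i'=s\},
\qquad
\Phi_\pi[I](s,a)=\pi(a|s)\big((1-\gamma)\rho(s)+\gamma I(s)\big).
$$
We minimize the violation of occupancy validity, which is a convex problem:
$$
\hat w^\pi\in\arg\min_{w\in[0,C]^{\mathcal X}}h^2\big(\hat\mu w,\ \Phi_\pi[\hat I_w]\big).
\tag{3}
$$

### 3.2 Estimating the ALM term

The square of $y_i^f$ is a biased estimate of $\Delta_f(x_i)^2$ (Baird, 1995). Pairs that occur more than once allow an unbiased estimate.

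If $x$ occurs $n_x\ge2$ times in $\mathcal D_2$, put $k_x=\lfloor n_x/2\rfloor$. Let $\bar y^f_{x,1}$ and $\bar y^f_{x,2}$ be the averages of $y_i^f$ over the first $k_x$ and the next $k_x$ occurrences. Our ALM term is
$$
\hat B(f)=\sum_{x:\,n_x\ge2}k_x\,\bar y^f_{x,1}\,\bar y^f_{x,2}.
\tag{4}
$$
The sum has at most $\bar m:=\min\{N,S\}$ terms. Set
$$
G=\frac{C\sqrt S}{1-\gamma},\qquad
\Gamma=\sqrt{\bar mL}+L,\qquad
\beta=\frac{G}{N\sqrt\Gamma}.
\tag{5}
$$

> **Algorithm 1: Value selection with augmented Lagrangian**
>
> 1. **Inputs:** Datasets $\mathcal D_1,\mathcal D_2$, class $\mathcal F$, and $\rho,\gamma,C$.
> 2. Compute $\hat w^\pi$ from (3) for each $\pi\in\Pi$.
> 3. Find a minimizer $\hat f\in\mathcal F$ of
> $$\hat{\mathcal L}(f):=\max_{\pi\in\Pi}\Big|\frac1N\sum_{i\in\mathcal D_2}\hat w^\pi(x_i)\,y_i^f\Big|+\beta\hat B(f).$$
> 4. **Return:** $\hat\pi=\pi_{\hat f}$.

### 3.3 Performance upper bound

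**Theorem 1 (Suboptimality of Algorithm 1).** *For every admissible instance and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
J(\pi^\star)-J(\hat\pi)\lesssim\ln\frac e\delta\cdot\left[\frac1{1-\gamma}\sqrt{\frac{CL}N}+\frac{C\sqrt S\,(L\min\{N,S\})^{1/4}}{(1-\gamma)^2N}\right].
$$
*Since the algorithm does not depend on $\delta$, its expected suboptimality is $O(r_N/(1-\gamma)^2)$.*

The proof is in Appendix B. To see the role of each term, take $C$ and $\gamma$ constant and $N\ge S$. The multipliers have error of order $\sqrt{S/N}$. On frequently sampled pairs, the penalty certifies a Bellman residual of order $(SL)^{1/4}/\sqrt N$. Either estimate alone would leave $S$ in the $N^{-1/2}$ term. The augmented objective pays only their product, $S^{3/4}L^{1/4}/N$.

## 4 Performance lower bound

### 4.1 Unknown data distribution

**Theorem 2 (Minimax lower bound).** *There is an absolute constant $c_0$ with the following property. Let $\gamma\ge1/2$, $C\ge320$, $S\ge c_0L$ and $N\ge1$. Then there are a space $\mathcal X$ with two actions, a distribution $\rho$ and a class $\mathcal F$ such that every algorithm using $N$ samples has*
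$$
\mathbb E\big[J(\pi^\star)-J(\hat\pi)\big]\gtrsim\min\{1,r_N\}
$$
*on some admissible instance. In these instances, rewards are deterministic and $Q^\pi\in\mathcal F$ for all $\pi$.*

The proof is in Appendix C. Following Foster et al. (2022), we mix reachable states with unreachable twins so that a single transition is uninformative. Two sources of information remain:

- The learner may trace a path from the start and so identify a reachable state. Three hidden matchings make this unlikely.
- The learner may sample the same state twice. We conceal these repeats with frequently sampled decoys, a device from closeness testing (Batu et al., 2013; Valiant, 2011).

### 4.2 Known data distribution

A learner who knows $\mu$ can recognize the decoys. This changes the exponent.

**Proposition 1 (Known data distribution).** *Fix $\gamma\in[1/2,1)$, $C\ge320$ and a sufficiently small $\epsilon>0$, and let $S\ge c_0L$. If $\mu$ is given to the learner, then $\Theta(\sqrt{SL})$ samples are necessary and sufficient for expected suboptimality $\epsilon$. The constants depend only on $\gamma$, $C$ and $\epsilon$.*

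The proof is in Appendix D.

## 5 Discussion

We determined the minimax rate of offline RL under realizability and concentrability. Dropping completeness adds a cost that is sublinear in $S$ and of lower order in $1/\epsilon$.

Several questions remain. Our bounds do not match in their dependence on $1/(1-\gamma)$. Algorithm 1 enumerates $\mathcal F$, which suits selection among trained models but not large parametric classes. Finally, our hard instances place data on unreachable states, so they do not determine the rate for data collected by running a policy.

## A Related work

### A.1 Offline RL without completeness

Guarantees free of $S$ need further assumptions. Xie and Jiang (2021) strengthen coverage. Xie and Jiang (2020), Zhan et al. (2022) and Rashidinejad et al. (2022) use realizable importance weights. Tabular methods need no function class and use $\tilde O(SC/\epsilon^2)$ samples at a fixed discount factor (Li et al., 2024).

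On the negative side, Jia et al. (2024) relate the hardness of policy evaluation to concentrability in an aggregated model. Li (2026) shows that policy realizability and concentrability are insufficient even with resets. These works do not identify the minimax dependence on $S$ in our setting.

### A.2 Origins of the techniques

The combination of an importance-weighted Lagrangian, a quadratic penalty and occupancy validity comes from Rashidinejad et al. (2022). Our linear term is the minimax objective of Xie and Jiang (2020), with estimated weights. Error products of the kind we obtain are familiar from doubly robust evaluation (Kallus and Uehara, 2022). Feng et al. (2019) use products of residuals from different samples to avoid double sampling.

The exponent $2/3$ also governs closeness testing (Batu et al., 2013; Chan et al., 2014). A minimum of the exponents $2/3$ and $3/4$ occurs in Hellinger closeness testing (Diakonikolas and Kane, 2016). Appendix D uses the splitting device from that last paper.

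## B Proofs for the upper bound

### B.1 Proof of Theorem 1

We state two lemmas, prove the theorem, and then prove the lemmas. Let $\lambda_x=N\mu(x)$ and $e^\pi=\hat w^\pi-w^\pi$. Let $m$ be the number of terms in (4), and define
$$
B(f)=\sum_x\frac{\lambda_x^2}{1+\lambda_x}\,\Delta_f(x)^2 .
$$

**Lemma 1 (Occupancy validity).** *For $\ell\ge1$, with probability at least $1-2e^{-\ell}$, every $\pi\in\Pi$ satisfies*
$$
\sum_x(1+\lambda_x)\,e^\pi(x)^2\lesssim\frac{C^2(S+\ell)}{(1-\gamma)^2}.
$$

**Lemma 2 (Accuracy of the ALM term).** *Fix $f$ and $\ell\ge1$. With probability at least $1-4e^{-\ell}$, the following hold:*

*(I) $\hat B(f)\ge B(f)/64-2\sqrt{m\ell}-5\ell$.*

*(II) If $f=Q^\star$, then $\hat B(f)\le2\sqrt{m\ell}+5\ell$.*

Take $\ell=\ln(8|\mathcal F|^2/\delta)$ and $u=\ln(e/\delta)$, so that $\ell\lesssim uL\le uS$. We work on the events of Lemma 1 and of Lemma 2 for all $f\in\mathcal F$. The sum in Lemma 1 is then $O(uG^2)$, and
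$$
\epsilon_2:=2\sqrt{\bar m\ell}+5\ell\lesssim u\Gamma .
$$

We first control the linear term. Lemma 1 gives $\|\hat w^\pi\|_\mu\le\sqrt C+O(G\sqrt{u/N})$. Condition on $\mathcal D_1$ and apply Bernstein's inequality to each pair $(\pi,f)$. Except with probability $2|\mathcal F|^2e^{-\ell}$, all pairs satisfy
$$
\Big|\frac1N\sum_{i\in\mathcal D_2}\hat w^\pi(x_i)y_i^f-\mathbb E_\mu[\hat w^\pi\Delta_f]\Big|\le\epsilon_1,
\qquad
\epsilon_1\lesssim u\Big(\sqrt{\frac{CL}N}+\frac{G\sqrt L}N\Big).
$$
Here we used $CL\le G\sqrt L$ to absorb the range term. The total failure probability is at most $8|\mathcal F|^2e^{-\ell}=\delta$.

Next, the ALM term absorbs the error in the multipliers. By the Cauchy–Schwarz and AM–GM inequalities,
$$
\big|\mathbb E_\mu[e^\pi\Delta_f]\big|
\le\frac1N\Big(\sum_x(1+\lambda_x)e^\pi(x)^2\Big)^{1/2}B(f)^{1/2}
\le\frac\beta{64}B(f)+O\Big(\frac{uG^2}{\beta N^2}\Big).
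$$
Combining this with part (I) of Lemma 2, every $f\in\mathcal F$ satisfies
$$
\max_{\pi\in\Pi}\big|\mathbb E_\mu[w^\pi\Delta_f]\big|\le\hat{\mathcal L}(f)+\epsilon_1+\beta\epsilon_2+O\Big(\frac{uG^2}{\beta N^2}\Big).
$$
By realizability and part (II), $\hat{\mathcal L}(\hat f)\le\hat{\mathcal L}(Q^\star)\le\epsilon_1+\beta\epsilon_2$. Substituting (5) and using (2) yields
$$
J(\pi^\star)-J(\hat\pi)\lesssim\frac u{1-\gamma}\Big(\sqrt{\frac{CL}N}+\frac{G\sqrt\Gamma}N\Big).
\tag{6}
$$
If $L>N$, the theorem is trivial. Otherwise $L\le\bar m$, so $\Gamma\le2\sqrt{\bar mL}$ and (6) is the claimed bound. ∎

### B.2 Proof of Lemma 1

Put $\eta^2=2(2S+\ell)/N$ and $I_w(s)=\sum_x\mu(x)w(x)P(s|x)$.

For each $U\subseteq\mathcal X$, consider the variable that equals $s'$ if $x\in U$ and a blank symbol otherwise. It takes at most $S+1$ values. Apply Lemma 4 to these $2^{|\mathcal X|}$ variables and to $x$ itself. Except with probability $2\cdot4^Se^{-2S-\ell}\le2e^{-\ell}$, each empirical law is within Hellinger distance $\eta$ of its true law.

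On this event, every $w\in[0,C]^{\mathcal X}$ satisfies
$$
h^2(\hat\mu w,\mu w)\le C\eta^2,\qquad h^2(\hat I_w,I_w)\le C\eta^2.
\tag{7}
$$
The first bound holds term by term. For the second, the left side is convex in $w$. It is therefore maximized at a vertex $w=C\mathbb 1_U$, where the bound holds by the choice of event.

Define the population violation $v(w)=h(\mu w,\Phi_\pi[I_w])$. Adding a common nonnegative vector or applying a Markov kernel cannot increase $h$, so
$$
h(\Phi_\pi[I],\Phi_\pi[I'])\le\sqrt\gamma\,h(I,I'),\qquad h(I_w,I_{w'})\le h(\mu w,\mu w').
$$
By (7), the empirical violation $h(\hat\mu w,\Phi_\pi[\hat I_w])$ differs from $v(w)$ by at most $2\sqrt C\eta$. Since $v(w^\pi)=0$, the minimizer satisfies $v(\hat w^\pi)\le4\sqrt C\eta$. Using $d^\pi=\Phi_\pi[I_{w^\pi}]$, we obtain
$$
h(\mu\hat w^\pi,d^\pi)\le4\sqrt C\eta+\sqrt\gamma\,h(\mu\hat w^\pi,d^\pi).
$$
Thus $h(\mu\hat w^\pi,d^\pi)\le8\sqrt C\eta/(1-\gamma)$.

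For $a,b\in[0,C]$ we have $(a-b)^2\le4C(\sqrt a-\sqrt b)^2$. Hence $\|e^\pi\|_\mu\le16C\eta/(1-\gamma)$. The lemma follows because the sum in its statement is at most $C^2S+N\|e^\pi\|_\mu^2$. ∎

### B.3 Proof of Lemma 2

Let $Z=\sum_x\lfloor n_x/2\rfloor\Delta_f(x)^2$.

**Step 1: $\hat B(f)$ is close to $Z$.** Condition on $x_1,\dots,x_N$, and put $a_x=\sqrt{k_x}\,\Delta_f(x)$. Write
$$
\sqrt{k_x}\,\bar y^f_{x,1}=a_x+\xi_x,\qquad \sqrt{k_x}\,\bar y^f_{x,2}=a_x+\xi_x'.
$$
The noise variables are independent. By Hoeffding's lemma, each has moment generating function at most $e^{t^2/2}$. Moreover,
$$
\hat B(f)-Z=\sum_{x:\,n_x\ge2}\big(a_x\xi_x+a_x\xi_x'+\xi_x\xi_x'\big).
$$

Each summand is affine in each of its noise variables. Replacing these variables one at a time by standard Gaussians can therefore only increase its moment generating function. In the Gaussian case, the summand has the law of $\sqrt2a_xg_1+(g_1^2-g_2^2)/2$ with $g_1,g_2$ independent standard Gaussians. For $|t|\le1/2$, the moment generating function is thus at most
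$$
(1-t^2)^{-1/2}\exp\Big(\frac{t^2a_x^2}{1-t}\Big)\le\exp\big(t^2+2t^2a_x^2\big).
$$
For $0<t\le1/2$, Chernoff's bound gives $|\hat B(f)-Z|\le t(m+2Z)+\ell/t$, except with probability $2e^{-\ell}$. Choosing $t=\min\{1/4,\sqrt{\ell/m}\}$ yields
$$
|\hat B(f)-Z|\le Z/2+2\sqrt{m\ell}+4\ell.
\tag{8}
$$
This proves (II), since $Z=0$ for $f=Q^\star$.

**Step 2: $Z$ is not much smaller than $B(f)$.** Let $Z'$ be the same statistic computed from a Poisson$(N/2)$ number of samples. That number is at most $N$ with probability at least $1/2$, and adding samples cannot decrease the statistic. Hence $\mathbb Ee^{-Z}\le2\mathbb Ee^{-Z'}$.

In $Z'$ the counts are independent. For $\lambda_x>0$, write the count of $x$ as a sum of $j=\lceil\lambda_x\rceil$ independent Poisson variables of mean $b=\lambda_x/(2j)\le1/2$. Each is at least two with probability at least $b^2/4$, and $\lfloor n_x/2\rfloor$ is at least the number of them for which this happens. Since $1-e^{-z}\ge z/2$ on $[0,1]$,
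$$
\mathbb E\exp\big(-\lfloor n_x/2\rfloor\Delta_f(x)^2\big)
\le\exp\Big(-\frac{jb^2\Delta_f(x)^2}8\Big)
\le\exp\Big(-\frac{\lambda_x^2\Delta_f(x)^2}{32(1+\lambda_x)}\Big).
$$
It follows that $\mathbb Ee^{-Z}\le2e^{-B(f)/32}$. Thus $Z\ge B(f)/32-\ell$, except with probability $2e^{-\ell}$. Together with (8), this proves (I). ∎

## C Proofs for the lower bound

We prove Theorem 2 separately for the two terms of $r_N$. Appendix C.1 gives a common reduction, and Appendices C.2 and C.3 give the two constructions.

### C.1 Reduction to testing

There are three shared absorbing states $z_0,z_+,z_-$, with rewards $1/2,3/4,1/4$ respectively. Every nonabsorbing state has reward $1/2$.

The rest of the MDP consists of $L$ gadgets. Each has an independent uniform sign $\theta\in\{\pm1\}$ and its own independent hidden randomness. Each gadget has a root, which can be visited only at time zero. At a root, action 1 leads to $z_0$, and action 2 is optimal exactly when $\theta=+1$. At all other states the two actions are identical, so all policies have the same Q-function. A wrong action at one root lowers $J$ by $g/L$, where $g$ is specified in each construction.

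We specify $\mu=\nu/|\nu|$ through an intensity $\nu$ on $\mathcal X$ with total mass $|\nu|$. Each of the six pairs at $z_0,z_\pm$ has intensity $N$, and we will ensure $|\nu|\le10N$. Concentrability then follows from
$$
d_t^\pi(x)\le\frac{C\nu(x)}{10N},
\tag{9}
$$
which holds at the shared absorbing states.

Give the learner a Poisson sample of transitions with intensity $\nu$. It has fewer than $N$ points with probability at most $(6e^{-5})^N\le0.05$. Otherwise, its first $N$ points in random order are i.i.d. from the required law. Any $N$-sample algorithm can therefore be run on the Poisson sample at an additional expected loss of at most $g/20$.

In the Poisson model, the data from different gadgets are independent. Suppose that the laws of one gadget's data under $\theta=\pm1$ are within total variation $1/2$. Then each root action is wrong with probability at least $1/4$. The $N$-sample algorithm consequently has average loss at least
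$$
g/4-g/20=g/5.
\tag{10}
$$

### C.2 Proof for the first term

Let $\rho$ be uniform on the roots. Action 2 leads to $z_\pm$ with probabilities $(1\pm\theta\eta)/2$, where $\eta=\min\{1,\sqrt{CL/(80N)}\}$. Give each root-action pair intensity $10N/(CL)$.

Then $|\nu|\le7N$ and (9) holds. There are $2^L$ possible Q-functions, and $g=\gamma\eta/4$. By Lemma 5, the squared Hellinger distance between the two laws of a gadget's data is at most $20N\eta^2/(CL)\le1/4$. Hence (10) gives a loss of order $\min\{1,\sqrt{CL/N}\}$.

### C.3 Proof for the second term

For a small absolute constant $c_1$, set
$$
n=\Big\lfloor\frac S{20L}\Big\rfloor,\qquad
q=\min\Big\{\frac12,\frac N{100nL}\Big\},
$$
$$
\kappa=\min\Big\{c_1\Big(\frac qn\Big)^{1/4},\frac{160N}{CLn}\Big\},\qquad
p=\frac{CLn\kappa}{160N}\le1.
$$
Taking $c_0$ large ensures $n\ge200$.

- **States.** A gadget has a root, four layers of $n$ states, and a private absorbing state $z_?$ with reward $(1+\theta)/2$. In total there are $6+2L(4n+2)\le S$ pairs. The distribution $\rho$ puts mass $p/L$ on each root and the rest on $z_0$.

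- **Paths.** Independent uniform bijections give deterministic transitions between consecutive layers. Let $\sigma$ be their composition, which maps layer 1 to layer 4.

- **Types.** Each state in layer 4 independently receives one of the following types. Here $z_\theta$ is $z_+$ or $z_-$ according to the sign of $\theta$.

| Type | Prior probability | To $z_\theta$ | To $z_{-\theta}$ | To $z_?$ |
|---|---|---|---|---|
| live | $(1-q)/2$ | $3/4$ | $1/4$ | $0$ |
| twin | $(1-q)/2$ | $0$ | $1/2$ | $1/2$ |
| decoy | $q$ | $3/8$ | $3/8$ | $1/4$ |

- **Root.** Action 2 leads to a uniformly random state $v$ of layer 1 for which $\sigma(v)$ is live.

- **Intensities.** Decoys have intensity $1$, other layer states have intensity $\kappa$, and $z_?$ has intensity $0$. These are split equally between the two actions. At the root, action 1 has intensity $\kappa n$ and action 2 has intensity $\kappa n_{\rm live}$, where $n_{\rm live}$ counts live states. Each possible transition from the root into layer 1 thus has intensity $\kappa$.

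In each gadget, we condition the types on having at least $n/8$ live states and at most $100qn$ decoys. By the Chernoff and Markov inequalities, this event has probability at least $1-e^{-n/32}-0.01\ge0.98$.

**Step 1: Realizability.** Consider the centered value $(1-\gamma)Q-1/2$. It equals $\pm1/4$ at $z_\pm$ and $\theta/2$ at $z_?$. Every row of the table has expected centered successor value $\theta/8$.

All states in layer $j$ therefore have centered value $\gamma^{5-j}\theta/8$, and action 2 at the root has centered value $\gamma^5\theta/8$. The Q-function depends only on the $L$ signs. We let $\mathcal F$ consist of these $2^L$ functions. The gap is $g=p\gamma^5/8$.

**Step 2: Concentrability.** We have
$$
|\nu|\le6N+L(6\kappa n+100qn)\le7N+960N/C\le10N.
$$
Twins, decoys and $z_?$ are unreachable. Any layer state is reached with probability at most $8p/(Ln)=C(\kappa/2)/(10N)$. A root is reached with probability $p/L\le C\kappa(n/8)/(10N)$. Thus (9) holds.

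**Step 3: Reachability is hidden.** We remove the conditioning on the types, at a cost of $0.02$ in total variation for each sign. Apart from independent uninformative counts and action labels, a gadget's data consist of three parts:

- the transitions $\mathbf E$ observed between layers;
- the counts $\mathbf I$ of transitions from the root to each state in layer 1;
- the counts $\mathbf O$ of the three outcomes at each state in layer 4.

Generate $\mathbf I'$ in the same way as $\mathbf I$, using the same bijections but an independent copy of the types.

**Lemma 3 (Hidden reachability).** *For either sign,*
$$
\mathrm{TV}\big((\mathbf E,\mathbf I,\mathbf O),(\mathbf E,\mathbf I',\mathbf O)\big)\le2n\kappa^4+6\kappa+3\sqrt{2\kappa}.
$$

The proof is in Appendix C.4. The pair $(\mathbf E,\mathbf I')$ is independent of $\mathbf O$, and its law does not depend on $\theta$. It remains to compare the two laws of $\mathbf O$.

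**Step 4: Repeated samples are hidden.** The law of $\mathbf O$ is $P_\theta^{\otimes n}$, where $P_\theta$ is the law of the outcome counts at one state. Let $P_0$ be their law at a decoy. It does not depend on $\theta$, and $P_\theta\ge qP_0$.

The decoy row of the table is the average of the other two rows. This has two consequences. First, $P_+$ and $P_-$ agree on count vectors with total at most one. Second, on a vector with total $k$, the live and twin laws each have density at most $e(2\kappa)^k$ with respect to $P_0$.

For $\kappa\le1/2$, we conclude that $|P_+-P_-|\le4e\kappa^2P_0$ pointwise. Therefore
$$
h^2(P_+,P_-)\le\sum\frac{(P_+-P_-)^2}{qP_0}\le\frac{16e^2\kappa^4}q,
$$
and so $\mathrm{TV}(P_+^{\otimes n},P_-^{\otimes n})\le4ec_1^2$.

**Step 5: Conclusion.** The two laws of a gadget's data are within total variation
$$
0.04+2\big(2c_1^4+6c_1+3\sqrt{2c_1}\big)+4ec_1^2,
$$
which is at most $1/2$ for small $c_1$. By (10), the loss is $\Omega(p)$. Finally, $nq\asymp\min\{S,N\}/L$, so
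$$
p\asymp\min\Big\{1,\frac{CL\sqrt n\,(nq)^{1/4}}N\Big\}
\asymp\min\Big\{1,\frac{C\sqrt S\,(L\min\{N,S\})^{1/4}}N\Big\}.
$$
Choosing the harder of the two constructions proves Theorem 2. ∎

### C.4 Proof of Lemma 3

For $j=0,1,2,3$, let $V_j$ be the set of states in layer 1 from which exactly $j$ consecutive transitions can be followed in $\mathbf E$. Since $\mathbb E|V_3|\le n\kappa^3$, both $\mathbf I$ and $\mathbf I'$ vanish on $V_3$ except with probability $2n\kappa^4$.

Given $\mathbf E$, the bijections are independent, and each is uniform among those extending its observed edges. Fix $j\le2$. The observed paths from $V_j$ end at states in layer $j+1$ that have no observed successor. Permuting the successors of these endpoints preserves the conditional law. It permutes the values of $\sigma$ on $V_j$ and leaves all other values unchanged.

Now condition on $\mathbf E$, $\mathbf O$, both type vectors and the sets $\sigma(V_j)$. The types and $\mathbf O$ are independent of the bijections and $\mathbf E$. By the symmetry above, the restrictions of $\sigma$ to $V_0,V_1,V_2$ are independent uniform bijections onto their images.

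Let $R_j$ and $R_j'$ count the live states in $\sigma(V_j)$ under the two type vectors, and put $a=1-e^{-\kappa}\le\kappa$. For $j\le2$, the support of $\mathbf I$ in $V_j$ has size $\mathrm{Bin}(R_j,a)$. Given its size, the support is uniform, and the nonzero counts are i.i.d. Poisson$(\kappa)$ variables conditioned to be positive. The same description holds for $\mathbf I'$ with $R_j'$. The restrictions to different sets $V_j$ are independent.

By Lemma 5, the conditional distance contributed by $V_j$ is at most
$$
\mathrm{TV}\big(\mathrm{Bin}(R_j,a),\mathrm{Bin}(R_j',a)\big)\le2a+\sqrt a\,\Big|\sqrt{R_j}-\sqrt{R_j'}\Big|.
$$
Given only $\mathbf E$ and $\sigma$, the variables $R_j$ and $R_j'$ are i.i.d. binomial. A binomial variable $R$ with positive mean satisfies
$$
\mathrm{Var}(\sqrt R)\le\mathbb E\big(\sqrt R-\sqrt{\mathbb ER}\big)^2\le\mathrm{Var}(R)/\mathbb ER\le1.
$$
Hence $\mathbb E|\sqrt{R_j}-\sqrt{R_j'}|\le\sqrt2$. Summing over $j=0,1,2$ and adding the contribution of $V_3$ proves the lemma. ∎

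## D Proof of Proposition 1

**Upper bound.** Split each pair $x$ into $\lceil S\mu(x)\rceil$ cells, and assign each sample of $x$ in $\mathcal D_2$ to one of its cells uniformly at random. There are at most $2S$ cells, each of mass at most $1/S$. Compute (4) over cells.

Lemma 2 applies with sums over cells. The sum in Lemma 1 becomes at most $2C^2S+N\|e^\pi\|_\mu^2$, so that lemma also remains valid.

The expected number of pairs of samples sharing a cell is at most $N^2/(2S)$. Thus $m\le\bar m:=N^2/(\epsilon S)$, except with probability $\epsilon/2$. Use this $\bar m$ in (5), and take $\delta=\epsilon/4$. Then (6) holds except with probability $3\epsilon/4$.

If $N=b\sqrt{SL}$ with $b\ge1$, then $\Gamma=O(bL)$. The right side of (6) is then $O(b^{-1/2})$, with constants depending on $C$, $\gamma$ and $\epsilon$. A sufficiently large constant $b$ makes it at most $\epsilon/4$.

**Lower bound.** Use the construction of Appendix C.3 with $n$ rounded down to an even number. Take exactly $n/2$ live states and $n/2$ twins, arranged uniformly, and no decoys. Set
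$$
\kappa=\min\Big\{\frac1{10\sqrt n},\frac{160N}{CLn}\Big\}.
$$
Steps 1 and 2 still apply, and $\mu$ is now the same in every instance.

An equivalent way to generate a gadget is to fix the paths and their types, and then name the states in each layer by an independent uniform permutation. With these names erased, the data are Poisson counts whose means do not depend on $\theta$. If no path supplies two samples, the names that appear are uniform distinct names, independent of those counts.

Each path has total intensity at most $5\kappa$. Some path therefore supplies two samples with probability at most $25n\kappa^2/2\le1/8$. The two laws are thus within total variation $1/4$. By (10), the loss is $\Omega(\min\{1,C\sqrt{SL}/N\})$, which proves the claim. ∎

## E Auxiliary results

**Lemma 4 (Agrawal, 2020).** *Let $\hat p$ be the empirical law of $N$ independent samples from a law $p$ on $k$ points. For $0\le t<1$,*
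$$
\mathbb E\exp\big(tN\,\mathrm{KL}(\hat p\|p)\big)\le(1-t)^{-(k-1)}.
$$
*In particular, since $h^2\le\mathrm{KL}$, we have $\Pr\big(h(\hat p,p)>\eta\big)\le2^{k-1}e^{-N\eta^2/2}$.*

**Lemma 5 (Standard distance bounds).**

*(I) For probability laws, $\mathrm{TV}\le h$, and $h^2$ is subadditive over products.*

*(II) The squared Hellinger distance between two products of Poisson laws with mean vectors $a$ and $b$ is $2-2e^{-h^2(a,b)/2}\le h^2(a,b)$.*

*(III) (Barbour and Hall, 1984.) For every integer $k\ge0$ and every $a\in[0,1]$, $\mathrm{TV}\big(\mathrm{Bin}(k,a),\mathrm{Poi}(ka)\big)\le a$.*
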